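\documentclass[12pt,leqno,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\title{Infinitely many heat equations with cubic couplings:\\ bounded complex null controls\\ and the sharp exponent for real $L^p$ controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron and Guilleron showed that one localized control drives to zero a cascade of three heat equations with cubic couplings. We ask how far the number of equations can be raised. For complex-valued states and controls there is no limit. One bounded control drives the infinite cascade to zero in any time $T\le1$, at cost $e^{C/T}\varrho$, provided that the $k$-th initial datum is bounded by $\varrho^{3^k}$. A lower bound shows that this growth rate is optimal. For real-valued states and controls in dimension $N$, and for $p>1$, all sequences of bounded data can be driven to zero by $L^p$ controls if and only if $p<(N+2)/3$. For $p=2$ this means $N\ge5$. We also show that the real radial stationary profiles of Coron and Guilleron have no infinite analogue. Whether bounded real controls suffice under the growth condition is left open.
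\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^N$ is a bounded connected open set of class $C^2$, and $\omega\subset\Omega$ is open and nonempty. For $T>0$ we write $Q:=(0,T)\times\Omega$. We set $P:=\partial_t-\Delta$ and $\N:=\{0,1,2,\dots\}$. The subject of this paper is the infinite cascade
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
Py_0=u\chi_\omega&\text{in }Q,\\
Py_{k+1}=y_k^3&\text{in }Q,\quad k\in\N,\\
y_k=0&\text{on }(0,T)\times\partial\Omega,\quad k\in\N,\\
y_k(0,\cdot)=y_k^0&\text{in }\Omega,\quad k\in\N,
\end{array}
\right.
\end{equation}
in which $u$ is the only control. Its first three equations form the system of Coron and Guilleron \cite{CG}.

An \emph{initial state} is any sequence $y^0=(y_k^0)_{k\in\N}$ of elements of $L^\infty(\Omega)$. The equations are solved one after the other by
\begin{equation}\label{duhamel}
y_k(t)=e^{t\Delta}y_k^0+\int_0^te^{(t-s)\Delta}f_k(s)\,ds,\qquad f_0:=u\chi_\omega,\quad f_{k+1}:=y_k^3,
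\end{equation}
where $e^{t\Delta}$ is the Dirichlet heat semigroup. For $p\in(1,\infty]$, we call $u\in L^p(Q)$ an \emph{$L^p$ null control} for $y^0$ if
\[
f_k\in L^p(Q)\quad\text{and}\quad y_k(T)=0,\qquad\forall k\in\N.
\]
The first requirement is automatic if $p=\infty$. It implies that $y_k\in C([0,T];L^1(\Omega))$.

System \eqref{sys} is invariant under the dilations
\begin{equation}\label{scaling}
\big((y_k)_k,u\big)\mapsto\big((s^{3^k}y_k)_k,su\big),\qquad s\in\R,
\end{equation}
so the natural size of an initial state is
\[
[y^0]:=\sup_{k\in\N}\|y_k^0\|_\infty^{1/3^k}\in[0,\infty].
\]
Our main result is that, over the complex numbers, the cost of controlling infinitely many equations has the same form as the cost of controlling one.

\begin{thm}\label{thmC}
There is $C=C(\Omega,\omega)>0$ with the following property. For every $T\in(0,1]$, every complex-valued initial state with $[y^0]<\infty$ has a complex-valued $L^\infty$ null control such that
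\[
\|u\|_\infty\le e^{C/T}\,[y^0].
\]
\end{thm}

In particular, the complex cascade of $n$ equations is globally null controllable with a cost independent of $n$. For real-valued controls we find the exact range of exponents in which \emph{all} initial states can be driven to zero, however fast they grow with $k$.

\begin{thm}\label{thmR}
Let $T>0$ and $p\in(1,\infty]$. Every real-valued initial state has a real-valued $L^p$ null control if and only if $p<(N+2)/3$. In particular, this holds for $p=2$ if and only if $N\ge5$.
\end{thm}

The limits of both theorems are set by the next lower bound. Let $e_1$ be the positive first Dirichlet eigenfunction, with $\|e_1\|_\infty=1$.

\begin{thm}\label{thmL}
Let $T>0$, and let $p\in(1,\infty]$ satisfy $p\ge(N+2)/3$. There is $c=c(\Omega,T,p)>0$ such that, if $y^0=(c_ke_1)_k$ with $c_k\in\mathbb C$, then every real or complex $L^p$ null control for $y^0$ satisfies $\|u\|_{L^p(Q)}\ge c\,[y^0]$.
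\end{thm}

Thus $(c_ke_1)_k$ has a bounded complex null control exactly when $\sup_k|c_k|^{1/3^k}<\infty$. The factor $e^{C/T}$ is also of the right order when $\Omega\not\subset\overline\omega$; see Remark~\ref{remT}.

The closest earlier results concern finitely many equations.
\begin{itemize}
\item A single heat equation is null controllable \cite{LR,FI}. So is every finite cascade with the linear couplings $Py_{k+1}=y_k$ \cite{GT}.
\item For two equations with a cubic coupling, Coron, Guerrero and Rosier proved local null controllability \cite{CGR}. Le Balc'h \cite{LB} treated all odd powers by constructing null controls with a regular odd root, and obtained the homogeneous estimate of the control. Le Balc'h and Takahashi \cite{LBT} added nonlinear diagonal terms.
\item Complex-valued versions for two equations appear in \cite[Theorem 3]{CGR} and \cite[Section 6.4]{LB}. There they serve to handle even powers.
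\item For three real equations, global null controllability is \cite[Theorem 1]{CG}.
\end{itemize}

The nonlinearity is essential in Theorems~\ref{thmC} and~\ref{thmR}. In the infinite \emph{linear} cascade, not even $(e_1,0,0,\dots)$ can be driven to zero. Indeed, let $\lambda_1$ be the first eigenvalue and $x_k(t):=e^{\lambda_1t}\int_\Omega y_ke_1$. Then $x_{k+1}(T)=\frac1{k!}\int_0^T(T-t)^kx_0(t)\,dt$. If all these numbers vanish, then $x_0\equiv0$, whereas $x_0(0)\ne0$.

Like \cite{CGR,CG}, we use Coron's return method \cite{C92}, which requires a nontrivial trajectory from $0$ to $0$. In those papers the main difficulty is to extract smooth cube roots across sign changes, and it increases considerably from two equations to three. Our trajectory has no zeros inside its support. Its $k$-th component oscillates in space at a frequency of order $3^k$, so that $P$ acts on it almost as a multiplication.

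\begin{thm}\label{thmtraj}
There are functions $\bar y_k\in C^\infty(\R\times\R^N;\mathbb C)$, $k\in\N$, and a bounded open box $U$ such that, for every $k$,
\[
\{\bar y_k\neq0\}=U\qquad\text{and}\qquad P\bar y_{k+1}=\bar y_k^3\ \text{ in }\R\times\R^N.
\]
\end{thm}

This is a complex counterpart of \cite[Theorem 2]{CG} for infinitely many equations. The construction in \cite{CG} starts from three real, radial, compactly supported stationary profiles \cite[Proposition 3]{CG}. That starting point is not available here. Moreover, without diffusion, the cost of real controls is unbounded in the number of equations.

\begin{prop}\label{propobs}
(i) Let $A_k\in C^2(\R^N;\R)$, $k\in\N$, be radial and supported in the closed unit ball. If $-\Delta A_{k+1}=A_k^3$ for every $k$, then all the $A_k$ vanish.

(ii) Let $n\ge1$ and $T\le1$. If a real control steers the system $\dot x_0=u$, $\dot x_{k+1}=x_k^3$ $(0\le k<n)$ from $(0,\dots,0,1)$ to $0$ in time $T$, then $\|u\|_{L^1(0,T)}\ge2n$.
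\end{prop}

Section~\ref{sectraj} contains a quantitative form of Theorem~\ref{thmtraj}, from which Theorem~\ref{thmC} is deduced in Section~\ref{secC}. Theorems~\ref{thmR} and~\ref{thmL} are proved in Section~\ref{secR}, and Proposition~\ref{propobs} in Section~\ref{secobs}. A lemma on the linear heat equation is proved in the appendix.

\begin{rem}
We do not know whether Theorem~\ref{thmC} holds with real data and real bounded controls. Proposition~\ref{propobs} suggests that it does not, but is not a proof of this.
\end{rem}

\section{Proof of Theorem~\ref{thmtraj} (the trajectory)}\label{sectraj}

After a translation, $[-r,r]^N\subset\omega$ for some $r\in(0,1]$. Let $T\in(0,1]$ and let $L\ge2$ be a large parameter. Set
\begin{gather*}
U:=(0,T)\times(-r,r)^N,\qquad K:=(-r/2,r/2)^N,\qquad V:=[T/8,T/4]\times K,\\
\Lambda:=\frac LT,\qquad\theta(t):=\frac Tt+\frac T{T-t},\qquad R(t):=e^{-N\Lambda\theta(t)}.
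\end{gather*}
Note that $\theta\ge4$ and that $R$ increases on $(0,T/2)$. In this section and the next, $C$ and $c$ denote positive constants which depend only on $\Omega$ and $\omega$. They never depend on $T$, $L$, $k$ or $n$. The product $\xi\cdot\eta=\sum\xi_j\eta_j$ is bilinear, and $\partial^\nu$ denotes a derivative in $(t,x)$.

Theorem~\ref{thmtraj} is contained in the following statement.

\begin{prop}\label{proptraj}
There are constants $L_0\ge2$ and $C_0\geq1$ with the following property. For $T\in(0,1]$ and $L\ge L_0$, there are $\bar y_k\in C^\infty(\R\times\R^N;\mathbb C)$, vanishing outside $U$, such that $\bar y_k$ and $\bar f_k:=P\bar y_k$ have no zero in $U$, and
\begin{gather}
\bar f_{k+1}=\bar y_k^3,\qquad\|\bar f_0\|_\infty\le C_0,\label{tra}\\
|\bar y_k(s,x)|\le\Lambda^{C_0(k+1)}R(t)^{3^k}\quad\text{for }t\in[T/8,T/4],\ s\le t,\ x\in\R^N.\label{trb}
\end{gather}
Moreover, for $k\le n$ and $|\nu|\le2n$,
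\begin{equation}\label{trc}
\Big|\partial^\nu\frac{\bar y_k}{\bar f_k}\Big|+\Big|\partial^\nu\frac{\nabla\bar y_k}{\bar f_k}\Big|+R(t)^{3^k}\Big|\partial^\nu\frac1{\bar f_k}\Big|\le\Lambda^{C_0(n+1)^2}\quad\text{in }V.
\end{equation}
\end{prop}

\noindent\textbf{Proof of Proposition~\ref{proptraj}.}
\emph{Step 1. The phase.} Let $\varphi:\R\to[0,1]$ equal $1$ on $[-r/2,r/2]$ and have compact support in $(-r,r)$. We take it in the Gevrey class of order $2$, that is, $|\varphi^{(m)}|\le C^{m+1}(m!)^2$. For $|s|<r$, let
\[
a(s):=1+\frac{1-\varphi(s)}{r^2-s^2},\qquad g(s):=a(s)+\frac{iMs}{r^2-s^2}.
\]
We have $\operatorname{Im}g'=M(r^2+s^2)(r^2-s^2)^{-2}$ and $|a'|\le C(r^2-s^2)^{-2}$. Fix $M>0$ such that $\operatorname{Im}g'\ge2|a'|$. Then
\begin{equation}\label{gprop}
a(s)\ge\frac c{r-|s|},\qquad-\operatorname{Re}\big(g'(s)^2\big)\ge\frac c{(r-|s|)^4},\qquad|g^{(m)}(s)|\le\frac{C^{m+1}(m!)^2}{(r-|s|)^{m+1}}.
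\end{equation}
On $U$, define
\[
\Phi:=-\Lambda\theta(t)\sum_{j=1}^Ng(x_j),\qquad S:=-\nabla\Phi\cdot\nabla\Phi,\qquad d:=\min_j(r-|x_j|),\qquad\kappa:=\frac{\Lambda\theta}d.
\]
By \eqref{gprop},
\begin{equation}\label{ell}
\operatorname{Re}\Phi\le-c\kappa,\qquad\operatorname{Re}S\ge c\kappa^2/d^2.
\end{equation}
In particular the principal logarithm of $S$ is smooth in $U$. Since $d\le1$ and $\theta/T=\kappa d/L$, we also have
\begin{equation}\label{kappa}
\kappa\ge L,\qquad\frac1d\le\kappa,\qquad\frac\theta T\le\kappa,\qquad\frac\theta T+\frac1{d^2}\le\frac{2\kappa}{Ld^2}.
\end{equation}

\emph{Step 2. Pointwise Gevrey norms.} We shall absorb a loss of derivatives by varying a radius, as in abstract Cauchy--Kovalevskaya theorems \cite{Ni}. For $q=(t,x)\in U$, $\rho\in(0,1]$ and $f$ smooth near $q$, put
\[
|f|_{q,\rho}:=\sum_{j\in\N,\ \alpha\in\N^N}\rho^{j+|\alpha|}\Big(\frac T{\theta(t)}\Big)^jd(x)^{|\alpha|}\,\frac{|\partial_t^j\partial_x^\alpha f(q)|}{(j!\,\alpha!)^2}.
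\]
In estimates of this quantity, $\theta$, $d$ and $\kappa$ are evaluated at $q$. Leibniz' formula gives $|f_1f_2|_{q,\rho}\le|f_1|_{q,\rho}|f_2|_{q,\rho}$, so power series in $f$ can be estimated term by term. Since $(m+1)^2s^m\le4(1-s)^{-2}$ for $s\in(0,1)$, we have, for $\rho'<\rho$,
\begin{equation}\label{cauchy}
|\partial_{x_j}f|_{q,\rho'}\le\frac4{(\rho-\rho')^2}\,\frac1d\,|f|_{q,\rho},\qquad|\partial_tf|_{q,\rho'}\le\frac4{(\rho-\rho')^2}\,\frac\theta T\,|f|_{q,\rho}.
\end{equation}

From \eqref{gprop} and $|\theta^{(j)}|\le j!\,\theta\,(\theta/T)^j$, we get $|\Phi|_{q,\rho}\le C\kappa$ for a small fixed $\rho$. Hence, by \eqref{kappa} and \eqref{cauchy}, there is $\rho_*>0$, independent of $q$, $T$ and $L$, such that
\begin{equation}\label{Phi}
|\nabla\Phi|_{q,\rho_*}\le\frac{C\kappa}d,\qquad|P\Phi|_{q,\rho_*}\le\frac{C\kappa^2}{Ld^2},\qquad|S|_{q,\rho_*}\le\frac{C\kappa^2}{d^2}.
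\end{equation}
Observe that $|f-f(q)|_{q,\rho'}\le(\rho'/\rho)|f|_{q,\rho}$ for $\rho'<\rho$. In view of \eqref{ell}, we may therefore decrease $\rho_*$ by a fixed factor so that $|S-S(q)|_{q,\rho_*}\le|S(q)|/2$. Expanding in powers of $(S-S(q))/S(q)$, we obtain
\begin{equation}\label{S}
|1/S|_{q,\rho_*}\le Cd^2/\kappa^2,\qquad|\log S-\log S(q)|_{q,\rho_*}\le1.
\end{equation}

\emph{Step 3. A fixed point for all the equations at once.} We look for $\bar y_k$ in the form
\begin{equation}\label{ansatz}
\bar y_k=3^{k+3/2}\exp\Big(3^k\Phi+\tfrac12\log S+w_k\Big)\quad\text{in }U.
\end{equation}
Since $Pe^F=e^F(PF-\nabla F\cdot\nabla F)$, we have
\begin{equation}\label{Pyk}
P\bar y_k=9^kS\,\big(1+E_k(w_k)\big)\,\bar y_k,
\end{equation}
where, with $\psi:=\frac12\log S+w$,
\begin{equation}\label{Ek}
E_k(w):=\frac1{9^kS}\Big(3^kP\Phi-2\cdot3^k\,\nabla\Phi\cdot\nabla\psi+P\psi-\nabla\psi\cdot\nabla\psi\Big).
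\end{equation}
Both $\bar y_k^3$ and $P\bar y_{k+1}$ contain the factor $3^{3k+9/2}S^{3/2}e^{3^{k+1}\Phi}$. So they are equal as soon as
\begin{equation}\label{fix}
w_k=\tfrac13\Big(w_{k+1}+\log\big(1+E_{k+1}(w_{k+1})\big)\Big),\qquad\forall k\in\N.
\end{equation}

Let $\rho_k:=\rho_*(k+2)/(k+3)$ for $k\ge-1$. Then $\rho_k-\rho_{k-1}\ge c(k+2)^{-2}$ for $k\ge0$. Suppose that $|w|_{q,\rho_k}\le1$. By \eqref{S}, $|\psi-\psi(q)|_{q,\rho_k}\le2$. We apply \eqref{cauchy}, using the midpoint of $\rho_{k-1}$ and $\rho_k$ for second derivatives, and then \eqref{kappa}. This gives
\[
|\nabla\psi|_{q,\rho_{k-1}}\le\frac{C(k+2)^4}d,\qquad|P\psi|_{q,\rho_{k-1}}\le\frac{C(k+2)^8\kappa}{Ld^2}.
\]
By \eqref{Phi} and $\kappa\ge L$, each of the four terms in the parenthesis of \eqref{Ek} has $|\cdot|_{q,\rho_{k-1}}$-norm at most $C3^k(k+2)^8\kappa^2/(Ld^2)$. The sequence $3^{-k}(k+2)^8$ is bounded, so \eqref{S} gives the first inequality in
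\begin{equation}\label{Esmall}
|E_k(w)|_{q,\rho_{k-1}}\le\frac CL,\qquad|E_k(w)-E_k(\tilde w)|_{q,\rho_{k-1}}\le\frac CL\,|w-\tilde w|_{q,\rho_k}.
\end{equation}
The second holds when also $|\tilde w|_{q,\rho_k}\le1$. It follows from the same bounds, applied to
\[
9^kS\big(E_k(w)-E_k(\tilde w)\big)=P(w-\tilde w)-\big(2\cdot3^k\nabla\Phi+\nabla\psi+\nabla\tilde\psi\big)\cdot\nabla(w-\tilde w).
\]
Choose $L_0$ so that $C/L_0\le1/2$ in \eqref{Esmall}.

Consider the sequences $(w_k)_{k\in\N}$ in $C^\infty(U;\mathbb C)$ for which
\[
\sup_{k\in\N}\ \sup_{q\in U}|w_k|_{q,\rho_k}<\infty.
\]
They form a Banach space, because convergence in this norm implies locally uniform convergence of all derivatives. For functions $E$ with $|E|_{q,\rho}\le1/2$, the map $E\mapsto\log(1+E)$ is bounded by $1$ and is $2$-Lipschitz. By \eqref{Esmall}, the right-hand side of \eqref{fix} therefore maps the closed unit ball of this space into itself, with Lipschitz constant at most $2/3$. Let $(w_k)$ be its fixed point. Define $\bar y_k$ by \eqref{ansatz} in $U$ and by $0$ elsewhere.

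\emph{Step 4. The estimates.} By \eqref{ansatz}, \eqref{Pyk} and \eqref{Esmall}, neither $\bar y_k$ nor $\bar f_k$ vanishes in $U$. By \eqref{ell}, \eqref{kappa} and the bounds of Steps 2 and 3, each derivative of $\bar y_k$ is bounded in $U$ by a multiple of $\kappa^me^{-c\kappa}$, for some $m$. Since $\kappa\to\infty$ at $\partial U$, the function $\bar y_k$ is smooth on $\R\times\R^N$. Also $|\bar f_0|\le C|S|^{3/2}e^{-c\kappa}\le C\kappa^6e^{-c\kappa}\le C$. This proves \eqref{tra}.

Let $t\in[T/8,T/4]$ and $(s,x)\in U$ with $s\le t$. The number $v:=\theta(s)\sum_ja(x_j)$ satisfies $v\ge N\theta(t)$ and $v\ge c\,\theta(s)/d(x)$. Hence
\[
|\bar y_k(s,x)|\le C3^k\Lambda\,v^2e^{-3^k\Lambda v}.
\]
The right-hand side decreases with $v$ for $v\ge1$, and $\theta(t)\le64/7$. So it is at most $C3^k\Lambda R(t)^{3^k}$. As $\Lambda\ge2$, this proves \eqref{trb}.

In $V$ we have $e^{\operatorname{Re}\Phi}=R(t)$, $d\ge r/2$, $|S|\ge c$ and $\theta/T\le\kappa\le C\Lambda$. Therefore
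\begin{equation}\label{sizes}
|\bar y_k|\le C|\bar f_k|\quad\text{and}\quad R(t)^{3^k}\le C|\bar f_k|\quad\text{in }V.
\end{equation}
Moreover, each of $\bar y_k$ and $1/\bar f_k$ has the form $e^F$, where $|\partial^\nu F|\le3^k(C\Lambda)^{|\nu|+1}(\nu!)^2$ in $V$ for $\nu\ne0$. A set with $m$ elements has at most $m!$ partitions. So, for $k\le n$ and $|\nu|\le2n+1$, Fa\`a di Bruno's formula gives
\[
|\partial^\nu e^F|\le(|\nu|!)^3\,(3^kC^2\Lambda^2)^{|\nu|}\,|e^F|\le\Lambda^{C'(n+1)^2}|e^F|\quad\text{in }V.
\]
Leibniz' formula and \eqref{sizes} now give \eqref{trc}.\cqfd

\section{Proof of Theorem~\ref{thmC} (complex case)}\label{secC}

We bring the components onto the trajectory $\bar y$ one at a time, while $R$ is increasing. The correction of one component disturbs the next, but the next is corrected later, when the trajectory is larger. Since the $n$-th component has size about $R^{3^n}$, a short delay is enough to make the disturbance negligible.

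We use the norms $\|f\|_{C^m}:=\sum_{|\nu|\le m}\|\partial^\nu f\|_\infty/\nu!$. They are submultiplicative, and $\|\partial f\|_{C^{m-1}}\le m\|f\|_{C^m}$ for every first order derivative $\partial$. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lemlin}
Let $\omega_0\subset\Omega$ be open and nonempty. There is $C=C(\Omega,\omega_0)$ such that the following holds for all $\tau\in(0,1]$ and $z^0\in L^\infty(\Omega)$. There is $h\in C_c^\infty((\tau/2,\tau)\times\omega_0)$, real if $z^0$ is real, such that the Dirichlet solution of $Pz=h$, $z(0)=z^0$ satisfies $z(\tau)=0$, and
\[
\|z\|_\infty\le e^{C/\tau}\|z^0\|_\infty,\qquad\|h\|_{C^m}\le e^{C(m+1)^2/\tau}\|z^0\|_\infty,\quad\forall m\in\N.
\]
\end{lem}

Let $\bar y_k$ and $\bar f_k$ be given by Proposition~\ref{proptraj}. For $n\in\N$, set
\begin{gather*}
t_n:=\frac T4-\frac T{8(n+1)},\qquad\tau_n:=t_{n+1}-t_n\ge\frac T{16(n+1)^2},\\
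D_n:=\Lambda^{C_0(n+1)},\qquad\varepsilon_n:=\exp\Big(-\frac{3^{n-1}\Lambda}{(n+1)^2}\Big).
\end{gather*}
Since $\theta'\le-14/T$ on $(0,T/4]$,
\begin{equation}\label{gain}
R(t_n)^{3^n}\le\varepsilon_nR(t)^{3^n},\qquad\forall t\in[t_n+\tau_n/2,\,t_{n+1}].
\end{equation}
We have $\log\Lambda\le\Lambda L^{-1/2}$ and $1/\tau_n\le16(n+1)^2\Lambda/L$, and the sequence $(n+1)^63^{-n}$ is bounded. Hence, for any given $C$, if $L$ is large enough then
\begin{equation}\label{key}
\Lambda^{C(n+1)^3}e^{C(n+1)^2/\tau_n}\,\varepsilon_n\le1,\qquad\forall n\in\N,\ \forall T\in(0,1].
\end{equation}
Below, \eqref{key} is used with finitely many constants $C$, none of which depends on $L$. We fix $L\ge L_0$ accordingly. Numerical factors are absorbed in powers of $\Lambda\ge2$.

Assume first that
\begin{equation}\label{small}
[y^0]\le R(t_0)=e^{-64NL/(7T)}.
\end{equation}
We construct $u$ on $(0,t_n)$ by induction on $n$, in such a way that $|u|\le2|\bar f_0|$ and
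\begin{equation}\label{Hn}
y_k(t_n)=\bar y_k(t_n)\ \text{ for }k<n,\qquad|y_n|\le9D_n^3R(t_n)^{3^n}\ \text{ in }[0,t_n]\times\Omega.
\end{equation}
On $(0,t_0)$ take $u:=\bar f_0$. Then $y_0=\bar y_0+e^{t\Delta}y_0^0$, and \eqref{Hn} for $n=0$ follows from \eqref{trb} and \eqref{small}.

Suppose that \eqref{Hn} holds for some $n$. By \eqref{trb}, the function $z^0:=y_n(t_n)-\bar y_n(t_n)$ is bounded by $10D_n^3R(t_n)^{3^n}$. Apply Lemma~\ref{lemlin} to $z^0$ on the interval $(t_n,t_{n+1})$, with $\omega_0=K$. We obtain $h$ and $z$, and the support of $h$ is a compact subset of $(t_n+\tau_n/2,t_{n+1})\times K$. Let $\xi_n:=h/\bar f_n$, extended by zero. By \eqref{trc} and \eqref{gain},
\begin{equation}\label{xin}
\|\xi_n\|_{C^{2n}}\le\Lambda^{C(n+1)^2}e^{C(n+1)^2/\tau_n}\varepsilon_n.
\end{equation}

We now transfer the fictitious control $h$ to the first equation. This is a nonlinear form of the algebraic solvability used in \cite{CL,CG}; taking the cube root of a control is also the idea of \cite{LB}. For $k=n-1,\dots,0$, define
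\[
\eta_k:=(1+\xi_{k+1})^{1/3}-1,\qquad\xi_k:=\frac{P(\bar y_k\eta_k)}{\bar f_k}=\eta_k+\frac{\bar y_k}{\bar f_k}P\eta_k-2\,\frac{\nabla\bar y_k}{\bar f_k}\cdot\nabla\eta_k,
\]
with the principal cube root. If $\|\xi_{k+1}\|_{C^{2k+2}}\le1/2$, these functions are smooth and supported in the support of $h$. In that case the binomial series and \eqref{trc} give
\[
\|\eta_k\|_{C^{2k+2}}\le\|\xi_{k+1}\|_{C^{2k+2}},\qquad\|\xi_k\|_{C^{2k}}\le\Lambda^{C(n+1)^2}\|\xi_{k+1}\|_{C^{2k+2}}.
\]
The total loss over the $n$ steps is at most $\Lambda^{C(n+1)^3}$. By \eqref{xin}, \eqref{key} and descending induction, $\|\xi_k\|_{C^{2k}}\le1/2$ for all $k\le n$. So the construction is legitimate.

Take $u:=\bar f_0(1+\xi_0)$ on $(t_n,t_{n+1})$. For $k<n$ we have
\[
P\big(\bar y_k(1+\eta_k)\big)=\bar f_k(1+\xi_k),\qquad\big(\bar y_k(1+\eta_k)\big)^3=\bar f_{k+1}(1+\xi_{k+1}),
\]
while $P(\bar y_n+z)=\bar f_n(1+\xi_n)$. By \eqref{Hn} and uniqueness for the heat equation,
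\[
y_k=\bar y_k(1+\eta_k)\ \text{ for }k<n,\qquad y_n=\bar y_n+z\qquad\text{on }[t_n,t_{n+1}].
\]
Hence $y_k(t_{n+1})=\bar y_k(t_{n+1})$ for $k\le n$.

By \eqref{gain} and \eqref{key}, both $\|z\|_\infty$ and $9D_n^3R(t_n)^{3^n}$ are at most $R(t_{n+1})^{3^n}$. With \eqref{trb} and \eqref{Hn}, this shows that $|y_n|\le2D_nR(t_{n+1})^{3^n}$ on the whole of $[0,t_{n+1}]\times\Omega$. On the same set, \eqref{duhamel} and \eqref{small} then give
\[
|y_{n+1}|\le R(t_0)^{3^{n+1}}+8D_n^3R(t_{n+1})^{3^{n+1}}\le9D_{n+1}^3R(t_{n+1})^{3^{n+1}}.
\]
This is \eqref{Hn} for $n+1$.

The control is now defined on $(0,T/4)$. Set $u:=\bar f_0$ on $(T/4,T)$, so that $\|u\|_\infty\le2C_0$. For each $k$ we have $y_k(t_n)=\bar y_k(t_n)$ for all $n>k$. By continuity, $y_k(T/4)=\bar y_k(T/4)$. By induction on $k$, it follows that $y_k=\bar y_k$ on $[T/4,T]$. In particular $y_k(T)=0$ for every $k$.

Finally, \eqref{scaling} reduces any state with $0<[y^0]<\infty$ to one satisfying \eqref{small}. The resulting null control is bounded by $2C_0e^{64NL/(7T)}[y^0]$. Theorem~\ref{thmC} is proved.\cqfd

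\section{Proofs of Theorems~\ref{thmR} and~\ref{thmL} (real case and lower bound)}\label{secR}

\noindent\textbf{Proof of Theorem~\ref{thmL}.}
The Duhamel integral in \eqref{duhamel} maps $L^p(Q)$ continuously into $L^{3p}(Q)$. For $p=\infty$ this is the maximum principle. For $p<\infty$, we bound the Dirichlet kernel by the Gaussian kernel. On $(0,T)\times\R^N$, the latter belongs to $L^s$ for $1\le s<(N+2)/N$, and to weak $L^{(N+2)/N}$. We then use Young's inequality, or its weak form, with $1/s=1-2/(3p)$. The condition $s\le(N+2)/N$ is exactly $p\ge(N+2)/3$.

Testing the identity $y_k(T)=0$ against $e_1$ gives $|c_k|\le C\|f_k\|_{L^p}$. Hence there is $C_1\ge1$, independent of $k$, such that
\[
|c_k|\le C_1\|f_k\|_{L^p},\qquad\|f_{k+1}\|_{L^p}=\|y_k\|_{L^{3p}}^3\le C_1^3\|f_k\|_{L^p}^3.
\]
The numbers $b_k:=C_1^{3/2}\|f_k\|_{L^p}$ satisfy $b_{k+1}\le b_k^3$. Therefore $|c_k|\le b_k\le(C_1^{3/2}\|u\|_{L^p})^{3^k}$.\cqfd

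\begin{rem}\label{remT}
Suppose that there is a point $x_*\in\Omega\setminus\overline\omega$, and let $y^0=(e_1,0,0,\dots)$ and $T\le1$. If $y_0(T,x_*)=0$, the Gaussian bound gives $e^{-\lambda_1}e_1(x_*)\le Ce^{-c/T}\|u\|_\infty$. So the factor $e^{C/T}$ in Theorem~\ref{thmC} is optimal up to the value of $C$.
\end{rem}

Theorem~\ref{thmL}, with $c_k=k^{3^k}$, gives the ``only if'' part of Theorem~\ref{thmR}. We turn to the converse. In the rest of this section all functions are real.

We first need exact controls for finitely many equations, with no information on the dependence on their number. For two and three equations, see \cite{CGR,LB,CG}. Write $[y^0]_n:=\max_{k\le n}\|y_k^0\|_\infty^{1/3^k}$.

\begin{lem}\label{lemfin}
Let $n\in\N$ and $\tau\in(0,1]$. There is $C=C(\Omega,\omega,n,\tau)$ such that, for every real initial state, some real control with $\|u\|_\infty\le C[y^0]_n$ gives $y_0(\tau)=\dots=y_n(\tau)=0$.
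\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemfin}.}
We begin by proving an approximate statement by induction on $n$.
\begin{quote}
$(\mathcal A_n)$ For every nonempty open $\omega_0\subset\omega$ there is $C$ with the following property. Let $\tau\in(0,1]$, $X\ge e^{1/\tau}$ and $\max_{k\le n}\|y_k^0\|_\infty\le X$. Then some $u\in C_c^\infty((0,\tau)\times\omega_0)$ with $\|u\|_{C^1}\le X^C$ gives $\max_{k\le n}\|y_k(\tau)\|_\infty\le1/X$.
\end{quote}
Lemma~\ref{lemlin} gives $(\mathcal A_0)$. Assume $(\mathcal A_{n-1})$, and fix a nonempty open $\omega_1\Subset\omega_0$. The constants below do not depend on $\tau$ or $X$.

On $(0,\tau/4)$ we drive $y_0$ to zero by Lemma~\ref{lemlin}. On $(\tau/4,\tau)$, consider the auxiliary system for $(y_1,\dots,y_n)$ in which $y_0^3$ is replaced by a control $v$ vanishing for $t\le\tau/2$. Its state at time $\tau/2$ is bounded by $X^C$. Apply $(\mathcal A_{n-1})$ on $(\tau/2,\tau)$, with a large power of $X$ in place of $X$. We get $v\in C_c^\infty((\tau/2,\tau)\times\omega_1)$, with $\|v\|_{C^1}\le X^C$, such that the final auxiliary state is bounded by $1/(2X)$.

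The real cube root $v^{1/3}$ is H\"older continuous of exponent $1/3$, with norm at most $X^C$. Let $w$ be its convolution with a mollifier of scale $\delta$ supported in $(-\delta,0)\times B(0,\delta)$, where $\delta<\min(\tau/4,\operatorname{dist}(\omega_1,\partial\omega_0))$. Then $w\in C_c^\infty((\tau/4,\tau)\times\omega_0)$ and
\[
\|w^3-v\|_\infty\le X^C\delta^{1/3},\qquad\|Pw\|_{C^1}\le X^C\delta^{-3}.
\]
Take $u:=Pw$ on $(\tau/4,\tau)$, so that $y_0=w$ there and $y_0(\tau)=0$. The true and the auxiliary solutions are both bounded by $X^C$. By \eqref{duhamel}, used $n$ times, they differ by at most $X^C\delta^{1/3}$. Choosing $\delta=X^{-C'}$ with $C'$ large proves $(\mathcal A_n)$.

We conclude by an iteration in time of the kind introduced in \cite{LR}. Cut $(0,\tau)$ into consecutive intervals of lengths $\sigma_j:=\tau/((j+1)(j+2))$, $j\in\N$. Use \eqref{scaling} and $(\mathcal A_n)$ with $X=\exp(3^n/\sigma_j)$. On the $j$-th interval, we can thus pass from $[y]_n\le s$ to $[y]_n\le se^{-1/\sigma_j}$ with a control bounded by $se^{C/\sigma_j}$. Since $\sum_{i<j}1/\sigma_i=j/(3\sigma_j)$, the control on the $j$-th interval is bounded by
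\[
[y^0]_n\exp\big((C-j/3)/\sigma_j\big).
\]
This is bounded uniformly in $j$. By continuity, $y_0,\dots,y_n$ vanish at time $\tau$.\cqfd

From now on $1<p<(N+2)/3$, so that $N\ge2$. Fix an integer $n_0\ge1$ such that
\begin{equation}\label{n0}
(N-1)\,3^{-n_0}<\sigma:=\frac{N+2}p-3.
\end{equation}
Concentrated controls allow us to cancel a distant component at an arbitrarily small cost.

\begin{lem}\label{lemfree}
Let $n\ge n_0$, $\tau\in(0,1]$ and $\varepsilon>0$. Let $y^0$ be a real initial state with $y_k^0=0$ for $k<n$. There is a bounded real control such that
\[
y_k(\tau)=0\ \text{ for }k\le n,\qquad\|f_k\|_{L^p((0,\tau)\times\Omega)}\le\varepsilon\ \text{ for }k\le n-n_0.
\]
\end{lem}

\noindent\textbf{Proof of Lemma~\ref{lemfree}.}
\emph{Step 1. A profile in the whole space.} Fix a nonzero $F_0\ge0$ in $C_c^\infty((0,1)\times B(0,1))$. Let $Y_k\ge0$ be the convolution of $F_k$ with the Gaussian kernel on $(0,\infty)\times\R^N$, and let $F_{k+1}:=Y_k^3$. We claim that
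\begin{equation}\label{Yk}
\|Y_k(t)\|_{L^1}\le C_k,\qquad\|Y_k(t)\|_\infty\le C_k(1+t)^{-N/2}.
\end{equation}
These bounds follow from
\[
\|F_k(t)\|_{L^1}\le C(1+t)^{-N},\qquad\|F_k(t)\|_\infty\le C(1+t)^{-3N/2},
\]
on splitting the Duhamel integral at $t/2$ and using $N\ge2$. The bounds on $F_k$ hold for $k=0$, and \eqref{Yk} implies them for $k+1$. This proves the claim. In particular $F_k\in L^1\cap L^\infty((0,\infty)\times\R^N)$, and $m_n:=\iint F_n\in(0,\infty)$.

\emph{Step 2. One pulse.} Let $x_*\in\omega$, $\gamma\in\R$ and $0<a<a'<b<\tau/4$. Assume that $y_0,\dots,y_{n-1}$ vanish at time $a$. For small $\ell>0$, let $A$ be the real number such that $A^{3^n}\ell^{N-1}m_n=\gamma$. On $(a,a')$ take
\[
u(t,x):=A\ell^{-3}F_0\Big(\frac{t-a}{\ell^2},\frac{x-x_*}\ell\Big).
\]
In the same rescaled variables, we have $y_k=A^{3^k}\ell^{-1}Y_k^\ell$ for $k<n$, and $f_k=A^{3^k}\ell^{-3}F_k^\ell$ for $k\le n$. Here $Y_k^\ell$ and $F_k^\ell$ are defined as in Step 1, but with the Dirichlet kernel of $(\Omega-x_*)/\ell$, and are extended by zero.

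This kernel is bounded by the Gaussian kernel and tends to it pointwise as $\ell\to0$. By induction and dominated convergence, $0\le Y_k^\ell\le Y_k$, $0\le F_k^\ell\le F_k$, and $F_k^\ell\to F_k$ pointwise. Since $|A|^{3^k}=O(\ell^{-(N-1)3^{k-n}})$, we deduce from \eqref{n0} and \eqref{Yk} that, as $\ell\to0$,
\begin{align}
\|f_k\|_{L^p((a,a')\times\Omega)}&=O\big(\ell^{\sigma-(N-1)3^{k-n}}\big)\to0&&\text{for }k\le n-n_0,\label{p1}\\
\|y_k(a')\|_\infty&=O\big(\ell^{(N-1)(1-3^{k-n})}\big)\to0&&\text{for }k<n.\label{p2}
\end{align}
Let $G(t,x,x')$ be the Dirichlet heat kernel of $\Omega$, extended by zero. The contribution of the interval $(a,a')$ to $y_n(\tau/2,x)$ is
\[
\frac\gamma{m_n}\int_0^{(a'-a)/\ell^2}\!\!\int_{\R^N}G(\tau/2-a-\ell^2s,\,x,\,x_*+\ell x')\,F_n^\ell(s,x')\,dx'\,ds.
\]
The time argument of $G$ is at least $\tau/4$. By dominated convergence, this contribution tends to $\gamma\,G(\tau/2-a,\cdot,x_*)$ in $L^2(\Omega)$.

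On $(a',b)$ we bring $y_0,\dots,y_{n-1}$ back to zero by Lemma~\ref{lemfin}. By \eqref{p2}, the sources $f_0,\dots,f_n$ tend to zero uniformly on this interval.

\emph{Step 3. Superposition.} The functions $G(\tau/2-a,\cdot,x_*)$, with $a\in(0,\tau/4)$ and $x_*\in\omega$, span a dense subspace of $L^2(\Omega)$. Indeed, if $v$ is orthogonal to all of them, then $e^{t\Delta}v=0$ in $(\tau/4,\tau/2)\times\omega$. Analyticity in $x$ and injectivity of $e^{t\Delta}$ give $v=0$.

Given $\delta>0$, we can therefore find finitely many triples $(\gamma_i,a_i,x_i)$ such that
\[
\Big\|e^{\tau\Delta/2}y_n^0+\sum_i\gamma_i\,G(\tau/2-a_i,\cdot,x_i)\Big\|_{L^2}<\delta.
\]
By continuity we may take the $a_i$ distinct. Perform Step 2 on disjoint intervals $(a_i,b_i)$, and take $u=0$ elsewhere in $(0,3\tau/4)$. The components $y_0,\dots,y_{n-1}$ vanish between the pulses, and the contributions to $y_n$ add up. For $\ell$ small we obtain $\|y_n(\tau/2)\|_{L^2}\le2\delta$, hence $\|y_n(3\tau/4)\|_\infty\le C_\tau\delta$.

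On $(3\tau/4,\tau)$, Lemma~\ref{lemfin} drives $y_0,\dots,y_n$ to zero. The sources $f_0,\dots,f_n$ on this interval tend to zero uniformly as $\delta\to0$. In view of \eqref{p1}, it suffices to choose first $\delta$ and then $\ell$ small enough.\cqfd

\noindent\textbf{End of the proof of Theorem~\ref{thmR}.}
A null control can be extended by zero, so we may assume $T\le1$. Let $T_n:=T(1-2^{n_0-1-n})$ for $n\ge n_0$. On $(0,T_{n_0})$, drive $y_0,\dots,y_{n_0-1}$ to zero by Lemma~\ref{lemfin}. Then, for $n=n_0,n_0+1,\dots$, apply Lemma~\ref{lemfree} on $(T_n,T_{n+1})$ with $\varepsilon=2^{-n}$. This is allowed, because every component is bounded at time $T_n$ and those of index less than $n$ vanish.

Fix $k$. The source $f_k$ is bounded on $(0,T_{k+n_0})\times\Omega$. For $n\ge k+n_0$, its $L^p$ norm on $(T_n,T_{n+1})\times\Omega$ is at most $2^{-n}$. Hence $f_k\in L^p(Q)$. Finally $y_k(T_n)=0$ for all large $n$, so $y_k(T)=0$ by continuity.\cqfd

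\begin{rem}
If $p=2$ and $N\ge5$, then \eqref{n0} holds with $n_0=2$. So, in the three-equation system of \cite{CG}, an initial state with $y_0^0=y_1^0=0$ and arbitrary $y_2^0\in L^\infty(\Omega)$ has bounded null controls of arbitrarily small $L^2$ norm.
\end{rem}

\section{Proof of Proposition~\ref{propobs} (real obstructions)}\label{secobs}

Both parts rest on counting sign changes. We say that a real function on an interval has \emph{$j$ alternations of height $h>0$} if there are points $r_1<\dots<r_j$ and alternating signs $\epsilon_i$ such that $\epsilon_i$ times its value at $r_i$ is at least $h$.

We start with (ii). Since $T\le1$, the mean value theorem shows that $x_{n-1}\le-1$ somewhere. Let $1\le k\le n-1$, and suppose that $x_k$ has $j$ alternations of height $1$. Since $x_k$ vanishes at $0$ and $T$, the function $\dot x_k=x_{k-1}^3$ has $j+1$ alternations of height $1$, and so has $x_{k-1}$. Thus $x_0$ has $n$ alternations of height $1$ and vanishes at both ends. Its total variation is at least $2n$, which proves (ii).

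We turn to (i). If one of the $A_k$ vanishes identically, then all do. So assume that $M_k:=\|A_k\|_\infty>0$ for every $k$, and set $\ell_k:=M_k/M_{k-1}^3$ for $k\ge1$. As functions of the radius, the $A_k$ satisfy
\begin{equation}\label{flux}
J_k(s):=-s^{N-1}A_{k+1}'(s)=\int_0^s\varsigma^{N-1}A_k(\varsigma)^3\,d\varsigma,\qquad J_k(0)=J_k(1)=0.
\end{equation}
Hence $A_k$ is $M_{k-1}^3$-Lipschitz. It follows that $\ell_k\le1$, and that $A_k$ or $-A_k$ is at least $M_k/2$ on a closed ball of radius $\ell_k/2$. The maximum principle for $A_{k+1}$ on this ball gives
\[
2M_{k+1}\ge\frac{(M_k/2)^3(\ell_k/2)^2}{2N},\qquad\text{that is,}\qquad\ell_{k+1}\ge\frac{\ell_k^2}{128N}.
\]
Thus $\ell_k\ge e^{-C2^k}$, where $C$ depends only on $N$ and $\ell_1$. Since
\[
3^{-n}\log M_n=\log M_0+\sum_{k=1}^n3^{-k}\log\ell_k,
\]
we obtain
\begin{equation}\label{limits}
M_n^{1/3^n}\to\mu>0\quad\text{and}\quad\ell_n^{1/3^n}\to1\qquad\text{as }n\to\infty.
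\end{equation}

Suppose that $A_{k+1}$ has $j$ alternations of height $h$, at radii $r_1<\dots<r_j<1$. Put $r_{j+1}:=1$ and $s_0:=0$. For $1\le i\le j$, the mean value theorem gives $s_i\in(r_i,r_{i+1})$ with $\epsilon_iJ_k(s_i)\ge hs_i^{N-1}$. By \eqref{flux}, $\epsilon_iA_k^3\ge h$ somewhere in $(s_{i-1},s_i)$, and $-\epsilon_jA_k^3\ge hr_j^{N-1}$ somewhere in $(s_j,1)$. We draw two conclusions.
\begin{itemize}
\item[(a)] $A_k$ has $j$ alternations of height $h^{1/3}$.
\item[(b)] $A_k$ has $j+1$ alternations of height $(hr_j^{N-1})^{1/3}$, the last one at a radius larger than $r_j$.
\end{itemize}

Fix $j\ge1$ and let $n>j$. The function $A_n$ has one alternation of height $M_n/2$ at a radius at least $\ell_n/2$. Apply (b) $j-1$ times, and then (a) until the index $0$ is reached. We find that $A_0$ has $j$ alternations of height
\[
(M_n/2)^{3^{-n}}\,(\ell_n/2)^{(N-1)3^{j-n}}.
\]
By \eqref{limits}, this tends to $\mu$ as $n\to\infty$. So $A_0$ has $j$ alternations of height $\mu/2$ for every $j$. This is impossible for a Lipschitz function on $[0,1]$.\cqfd

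\appendix
\section{Proof of Lemma~\ref{lemlin}}\label{app}

We use the following case of \cite[Theorem 3.1]{FCZ}. Let $B\subset\Omega$ be open and nonempty, and let $\tau\in(0,1]$. Every real $z^0\in L^2(\Omega)$ is driven to zero in time $\tau$, for the Dirichlet heat equation, by a real control supported in $B$ and bounded by $e^{C/\tau}\|z^0\|_{L^2}$, with $C=C(\Omega,B)$. We regularize this control by the cut-off argument of \cite{BGP}. It suffices to treat real data.

Fix balls $B\Subset B'\Subset\omega_0$. Let $\phi\in C_c^\infty(\omega_0)$ equal $1$ on $B'$. Let $\zeta(t):=\zeta_0(t/\tau)$, where $\zeta_0=1$ on $(-\infty,2/3]$ and $\zeta_0=0$ on $[3/4,\infty)$. We take $\phi$ and $\zeta_0$ in the Gevrey class of order $2$.

Let $Z:=e^{t\Delta}z^0$. By the quoted result, there is a solution $Z_1$, controlled in $(2\tau/3,3\tau/4)\times B$, such that
\[
Z_1=Z\ \text{ for }t\le2\tau/3,\qquad Z_1=0\ \text{ for }t\ge3\tau/4,\qquad\|Z_1\|_\infty\le e^{C/\tau}\|z^0\|_\infty.
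\]
Set $z:=(1-\phi)Z_1+\phi\zeta Z$. Then $z(0)=z^0$, $z(\tau)=0$, and $z$ satisfies the required bound. Moreover
\[
h:=Pz=\phi\zeta'Z+2\nabla\phi\cdot\nabla(Z_1-\zeta Z)+(\Delta\phi)(Z_1-\zeta Z)
\]
is supported in $[2\tau/3,3\tau/4]\times\operatorname{supp}\phi$.

Let $t\ge\tau/2$. The function $Z$ solves the homogeneous heat equation in a backward parabolic cylinder of radius $c\sqrt\tau$ at $(t,x)$, for every $x\in\operatorname{supp}\phi$. The same is true of $Z_1$ for $x\in\operatorname{supp}\nabla\phi$. We iterate the interior gradient estimate on nested cylinders and use $\partial_t=\Delta$. At these points, the derivatives of order at most $m+1$ are then bounded by $(C(m+1)/\tau)^{2(m+1)}e^{C/\tau}\|z^0\|_\infty$. Hence $h$ is smooth, and Leibniz' formula gives
\[
\|h\|_{C^m}\le\big(C(m+1)/\tau\big)^{C(m+1)}e^{C/\tau}\|z^0\|_\infty\le e^{C'(m+1)^2/\tau}\|z^0\|_\infty.
\]
This proves Lemma~\ref{lemlin}.\cqfd

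\end{document}
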